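# Prediction-Powered Regression via Calibration: Elementary Proofs of the Minimax Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Zhou and Huang (2026) showed that regression on calibrated pseudo-labels can converge faster than every estimator that lacks pseudo-labels on the unlabeled sample, and that it is then minimax optimal up to logarithmic factors. We give short proofs of their upper bound, minimax lower bound and strict improvement theorem, under the original assumptions and with the original logarithmic factors. One exponential-moment calculation handles calibration, weighted regression and validation. One finite experiment, the estimation of the biases of several coins, gives both terms of the lower bound and all four baseline bounds. Apart from textbook inequalities, we quote only the standard approximation theorem for ReLU networks.

## 1 Introduction

Model predictions are often much cheaper than measured outcomes. A study may therefore have a prediction for every unit and a true response for only a few. Even biased predictions can help if their relation to the response is easy to learn.

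Let $X\in\mathcal X\subset\mathbb R^{d_x}$ be a covariate, $Y\in\mathbb R$ a response and $\widetilde Y\in\widetilde{\mathcal Y}\subset\mathbb R$ a pseudo-label, and write $Z=(X,\widetilde Y)$. The data are a sample $\mathcal L$ of $N_\ell$ independent copies of $(Z,Y)$ and an independent sample $\mathcal U$ of $N_u$ independent copies of $Z$. The target and the calibration function are
$$
f^*(x)=\mathbb E(Y\mid X=x),\qquad \mu^*(z)=\mathbb E(Y\mid Z=z),
$$
so that
$$
f^*(X)=\mathbb E\{\mu^*(Z)\mid X\}. \tag{1.1}
$$

Two lines of work bear on this problem. The first concerns methods. Xia and Wainwright (2024) estimate $\mu^*$, impute the missing responses and regress on $X$. Su, Zhou and Huang (2026), henceforth SZH, introduce a weighted version, called weighted prediction-powered regression via calibration (wPPRC), and establish its minimax properties over Hölder classes. The second line concerns proof techniques. It includes the use of a negative quadratic term in place of localization (Liang, Rakhlin and Sridharan, 2015) and the hypercube method for lower bounds (Assouad, 1983).

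The main result of SZH consists of a risk bound (their Theorem 1), a minimax lower bound (their Theorem 4) and a strict improvement over four baselines (their Theorem 5). We prove all three, together with their validation guarantee. The theorems are due to SZH, and our contribution is the proof. It is organized around three questions.

(i) *Must the regression steps be analyzed separately?* They need not be. When the loss is centered at $f^*$, calibration error enters through a single inner product. One oracle inequality then covers both fitting steps and validation (Proposition 1).

(ii) *How can two smoothness constraints be met at once?* We choose $M$ points that are well separated in $\mathcal X\times\widetilde{\mathcal Y}$ and remain well separated after projection to $\mathcal X$. On such a design, $\mu^*$ and $f^*$ can be interpolated independently of each other (Lemma S2).

(iii) *Does each observation structure need its own argument?* It does not. Every lower bound follows from one bound for coin tosses, by counting the observations that reveal a toss (Lemma S3 and Table 2).

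Section 2 recalls the estimators. Sections 3 and 4 state the upper and lower bounds. Section 5 relates the proofs to earlier ones, and Section 6 concludes. Complete proofs appear in the Supplementary Material (SM) at the end of this paper.

**Notation.** Constants $c,C>0$ depend only on the fixed class parameters unless stated otherwise, and $\lesssim$ and $\asymp$ hide such constants. We write $N=N_\ell+N_u$ and $a\vee b=\max\{a,b\}$. The norm and inner product of $L^2(P_Z)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For functions of $x$ they agree with those of $L^2(P_X)$. The covering number $\mathcal N(\mathcal H,\epsilon)$ is the least number of closed supremum-norm balls of radius $\epsilon$, centered in $\mathcal H$, that cover $\mathcal H$. Minimizers are chosen measurably.

## 2 Estimation via Calibration

### 2.1 The Two-Step Estimator

Fix a deterministic weight $\lambda\in[0,1]$ and function classes $\mathcal H_{\rm in}$ and $\mathcal H_{\rm out}$.

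- **Step 1: Calibration.** Let $\widehat\mu$ minimize $\sum_{i\in\mathcal L}\{Y_i-\mu(Z_i)\}^2$ over $\mu\in\mathcal H_{\rm in}$.
- **Step 2: Weighted regression.** Let $\widehat f_\lambda$ minimize, over $f\in\mathcal H_{\rm out}$,
$$
\widehat Q_\lambda(f)=\frac{\lambda}{N_\ell}\sum_{i\in\mathcal L}\{Y_i-f(X_i)\}^2+\frac{1-\lambda}{N_u}\sum_{i\in\mathcal U}\{\widehat\mu(Z_i)-f(X_i)\}^2 .
$$

The risk is $\mathcal R_\lambda=\mathbb E\|\widehat f_\lambda-f^*\|^2$. The $N$ observation weights in $\widehat Q_\lambda$ sum to one, and the largest is $1/N_\lambda$, where
$$
N_\lambda=\Big\{\frac{\lambda}{N_\ell}\vee\frac{1-\lambda}{N_u}\Big\}^{-1}.
$$

**Definition 1** (ReLU network class). The class $\mathcal F_{d,L,W,S,R,U}$ consists of the real-valued ReLU networks on $\mathbb R^d$ with $L$ affine layers, hidden width $W$ and at most $S$ nonzero weights and biases, all in $[-R,R]$. The output is clipped to $[-U,U]$.

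### 2.2 Selecting the Weight

Let $\Lambda\subset[0,1]$ be a nonempty finite set, and fit $\widehat f_\lambda$ for each $\lambda\in\Lambda$. The validation-selected (VS) estimator $\widehat f_{\widehat\lambda}$ is the candidate with the least squared error on an independent labeled sample of size $N_{\ell,\rm val}$. Its risk is denoted by $\mathcal R_{\widehat\lambda}$.

## 3 Risk Bounds

**Definition 2** (Hölder class). Let $\Omega$ be a compact rectangle with nonempty interior, let $\beta>0$, and put $m=\lceil\beta\rceil-1$. The ball $C^\beta(\Omega,B)$ consists of the $m$ times continuously differentiable functions on $\Omega$ with
$$
\|g\|_{C^\beta}:=\sum_{|\nu|\le m}\|D^\nu g\|_\infty+\sum_{|\nu|=m}\sup_{u\ne u'}\frac{|D^\nu g(u)-D^\nu g(u')|}{\|u-u'\|_2^{\beta-m}}\le B .
$$

The domains $\Omega_{\rm out}=\mathcal X$ and $\Omega_{\rm in}=\mathcal X\times\widetilde{\mathcal Y}$ are such rectangles, of dimensions $d_{\rm out}=d_x$ and $d_{\rm in}=d_x+1$. Fix $\sigma>0$ and $\beta_a,B_a>0$ for $a\in\{{\rm in},{\rm out}\}$, and put
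$$
r_a=\frac{2\beta_a}{2\beta_a+d_a},\qquad r_*=r_{\rm in}\vee r_{\rm out}.
$$

**Assumption 1** (Smoothness). The conditional means have versions $\mu^*\in C^{\beta_{\rm in}}(\Omega_{\rm in},B_{\rm in})$ and $f^*\in C^{\beta_{\rm out}}(\Omega_{\rm out},B_{\rm out})$.

**Assumption 2** (Noise). For all $t\in\mathbb R$, $\mathbb E[e^{t\{Y-\mu^*(Z)\}}\mid Z]\le e^{\sigma^2t^2/2}$ almost surely.

As in SZH, $\mathcal P$ is the class of all joint laws satisfying these two assumptions.

### 3.1 An Oracle Inequality for All Steps

The following inequality uses neither smoothness nor the form of $\widehat\mu$.

**Proposition 1** (Oracle inequality). *Let $\widehat\mu$ be any estimator computed from $\mathcal L$, and let $\widehat f$ minimize $\widehat Q_\lambda$ over a deterministic class $\mathcal H$. Suppose that $\mathbb E(e^{|Y|}\mid X)\le A$, and that $f^*$, $\mu^*$, $\widehat\mu$ and all members of $\mathcal H$ are bounded in absolute value by $U\ge1$. Then, for $0<\tau\le1/4$,*
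$$
\mathbb E\|\widehat f-f^*\|^2\le(1+6\tau)\inf_{f\in\mathcal H}\|f-f^*\|^2+\frac{4(1-\lambda)^2}{\tau}\mathbb E\|\widehat\mu-\mu^*\|^2+C\,\frac{1+\log\mathcal N(\mathcal H,1/N_\lambda)}{\tau N_\lambda},
$$
*where $C$ depends only on $A$ and $U$.*

At $\lambda=1$, the objects $\mathcal U$, $\widehat\mu$ and $\mu^*$ drop out. The proposition then concerns ordinary least squares with an arbitrary covariate. In this form it also applies to calibration and to validation.

### 3.2 Risk Bounds for wPPRC

**Theorem 2** (Upper bound; SZH, Theorem 1). *Let $N_\ell,N_u\ge2$ and $\lambda\in[0,1]$. Put $n_{\rm in}=N_\ell$ and $n_{\rm out}=N_\lambda$, and choose integers $2\le K_a\le n_a$. There are classes $\mathcal H_a=\mathcal F_{d_a,L_a,W_a,S_a,R_a,U_a}$ with*
$$
L_a\asymp\log(2K_a),\quad W_a\asymp K_a,\quad S_a\asymp K_a\log(2K_a),\quad R_a=O(B_a\vee1),\quad U_a=1\vee B_a \tag{3.1}
$$
*such that, uniformly in $P\in\mathcal P$ and $\lambda$,*
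$$
\mathcal R_\lambda\le C\{(1-\lambda)^2\mathcal E_{\rm in}+\mathcal E_{\rm out}\},\qquad
\mathcal E_a:=B_a^2K_a^{-2\beta_a/d_a}+\frac{K_a\log^3(2n_a)}{n_a}.
$$

The two parts of $\mathcal E_a$ have the same order when $K_a\asymp\{n_a/\log^3(2n_a)\}^{1-r_a}$. This quantity lies between a positive constant and $n_a$, so rounding it to an admissible integer changes only constants. Substitution gives the rate.

**Corollary 3.1** (Convergence rate). *With these choices of $K_a$,*
$$
\mathcal R_\lambda\lesssim(1-\lambda)^2N_\ell^{-r_{\rm in}}\log^{3r_{\rm in}}(2N_\ell)+N_\lambda^{-r_{\rm out}}\log^{3r_{\rm out}}(2N_\lambda).
$$

### 3.3 Risk Bound After Validation

**Proposition 3** (Validation; SZH, Proposition 3). *Fit the candidates as in Theorem 2, and put $v=(1+\log|\Lambda|)/N_{\ell,\rm val}$. Then*
$$
\mathcal R_{\widehat\lambda}\le\min_{\lambda\in\Lambda}\big\{\mathcal R_\lambda+C\sqrt{v\mathcal R_\lambda}\big\}+Cv .
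$$

## 4 Minimax Bounds and Comparisons

Define
$$
\mathfrak M(N_\ell,N_u)=\inf_{\widehat f}\sup_{P\in\mathcal P}\mathbb E_P\|\widehat f-f_P^*\|_{L^2(P_X)}^2,
$$
where $\widehat f$ ranges over all estimators based on $(\mathcal L,\mathcal U)$. For each baseline $\iota$ in Table 1, define $\mathfrak M_\iota$ in the same way, allowing only the listed observations.

**Table 1.** The four baselines of SZH.

| Baseline $\iota$ | Labeled sample | Additional sample |
|---|---|---|
| Sup | $X,Y$ | none |
| SS | $X,Y$ | $X$ |
| Sup-P | $X,\widetilde Y,Y$ | none |
| Aug | $X,\widetilde Y,Y$ | $X$ |

**Theorem 4** (Lower bounds; SZH, Theorem 4 and Table 3). *For all $N_\ell\ge1$, all $N_u\ge0$ and every baseline $\iota$,*
$$
\mathfrak M(N_\ell,N_u)\ge c\{N_\ell^{-r_*}+(N_\ell+N_u)^{-r_{\rm out}}\},\qquad
\mathfrak M_\iota(N_\ell,N_u)\ge cN_\ell^{-r_{\rm out}}.
$$

In the proof, $X$ selects one of $M$ slightly biased coins and $Y$ records a toss of that coin. The pseudo-label either names the coin or repeats the toss. In the first case, only labeled observations are informative. In the second, an additional observation is informative only if its pseudo-label is seen.

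### 4.1 Optimality and Strict Improvement

Suppose that $N_u\asymp N_\ell^\kappa$ for fixed $\kappa>1$ and that $\lambda=O(N_\ell/N_u)$. Then $N_\lambda\asymp N_u\asymp N$. Corollary 3.1 and Theorem 4 therefore agree up to logarithmic factors when $r_{\rm in}\ge r_{\rm out}$. When $r_{\rm in}<r_{\rm out}$, they agree in the same sense for the choice $\lambda=1$.

**Theorem 5** (Strict improvement; SZH, Theorem 5). *Let $r_{\rm in}>r_{\rm out}$, let $N_u\asymp N_\ell^\kappa$ for fixed $\kappa>1$, and let $\lambda=O(N_\ell/N_u)$ be deterministic. With the networks of Corollary 3.1, every baseline $\iota$ satisfies*
$$
\frac{\sup_{P\in\mathcal P}\mathcal R_\lambda}{\mathfrak M_\iota(N_\ell,N_u)}\longrightarrow0\qquad(N_\ell\to\infty).
$$

### 4.2 Strict Improvement After Validation

**Corollary 4.1** (SZH, Corollary 4.1). *In the setting of Theorem 5, suppose that $\Lambda$ has bounded size and contains such a weight $\lambda$, and that $N_{\ell,\rm val}\asymp N_\ell$. Then every baseline $\iota$ satisfies*
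$$
\frac{\sup_{P\in\mathcal P}\mathcal R_{\widehat\lambda}}{\mathfrak M_\iota(N_\ell+N_{\ell,\rm val},N_u)}\longrightarrow0 .
$$

## 5 Connections With Existing Proofs

**The argument of SZH.** We did not have access to the supplement of SZH, so this comparison refers to the argument described in their main text. For the upper bound, they introduce the random target $\lambda f^*+(1-\lambda)\int\widehat\mu(\cdot,\tilde y)\,dP_{\widetilde Y\mid X}(\tilde y)$, split the risk into four terms and apply least-squares oracle inequalities. Our proof needs no intermediate target and no outside oracle inequality.

For the lower bound, SZH use one subclass with a common law of $Z$ and another with a common affine $\mu^*$. We take this division from them. We realize both subclasses, and the baselines, within one finite experiment. Its design makes (1.1) immediate, so no conditional density of $\widetilde Y$ has to be constructed or differentiated.

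**Oracle inequalities.** Xia and Wainwright (2024) treat the pooled estimator under bounded noise through localized Rademacher complexities. Weighted empirical risk minimization is analyzed by localization and chaining in Chen and Feng (2026), and by peeling in Brock and Nagler (2026). Those works cover settings that we do not. The expected-risk bound needed here requires no symmetrization, peeling, chaining or truncation. The device of absorbing the variance into a negative quadratic term is known; see Barron (1991) and the finite-class lemma of Liang, Rakhlin and Sridharan (2015). We apply it directly to the weighted loss, conditioning once to allow for the reuse of $\mathcal L$.

**Lower bounds.** Lemma S3 is the hypercube method of Assouad (1983) combined with Le Cam's Hellinger affinity bound; see Tsybakov (2009, Chapter 2). For squared loss it reduces to Cauchy–Schwarz, and neither a code nor Fano's inequality is needed. Designs concentrated where bump functions are flat appear in Audibert and Tsybakov (2007). Lemma S2 uses the classical greedy packing argument (Gilbert, 1952), run for two distances at once.

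**Networks.** Like SZH, we rely on ReLU approximation theory. We quote Theorem 5 of Schmidt-Hieber (2020), a deterministic statement about a single Hölder function. Our covering calculation follows the idea of his Lemma 5 and is included in full.

## 6 Conclusion

The minimax theory of wPPRC rests on two elementary facts. Calibration error enters the expected weighted excess loss linearly, and a finite design can be well separated both before and after projection. Our lower bound uses the freedom in $\mathcal P$ to concentrate the law of $\widetilde Y$ given $X$. It does not address smaller classes that impose density bounds on $(X,\widetilde Y)$.

# Supplementary Material

## S1 Proofs of the Risk Bounds

### S1.1 Proof of Proposition 1

Index all $N$ observations by $i$, and use the following notation.

- For $i\in\mathcal L$, put $w_i=\lambda/N_\ell$, $V_i=Y_i$ and $\mathbb E_i=\mathbb E$.
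- For $i\in\mathcal U$, put $w_i=(1-\lambda)/N_u$, $V_i=\widehat\mu(Z_i)$ and $\mathbb E_i=\mathbb E(\cdot\mid\mathcal L)$.

For deterministic $f\in\mathcal H$, write $h=f-f^*$ and define
$$
q_i(f)=\{V_i-f(X_i)\}^2-\{V_i-f^*(X_i)\}^2,\qquad
G(f)=\sum_iw_i\{\mathbb E_iq_i(f)-q_i(f)\}-\tau\|h\|^2 .
$$

**Step 1: Comparison.** We have $q_i(f)=h(X_i)^2-2\{V_i-f^*(X_i)\}h(X_i)$. By (1.1), $\langle f^*,h\rangle=\langle\mu^*,h\rangle$, and hence
$$
\sum_iw_i\mathbb E_iq_i(f)=\|h\|^2-2(1-\lambda)\langle\widehat\mu-\mu^*,h\rangle .
$$
The last term has absolute value at most $\tau\|h\|^2+b$, where $b=(1-\lambda)^2\|\widehat\mu-\mu^*\|^2/\tau$. Since $\widehat f$ minimizes $\sum_iw_iq_i$, every fixed $f\in\mathcal H$ satisfies
$$
(1-2\tau)\|\widehat f-f^*\|^2-b-G(\widehat f)\le\sum_iw_iq_i(\widehat f)\le\sum_iw_iq_i(f).
$$
Taking expectations gives
$$
(1-2\tau)\,\mathbb E\|\widehat f-f^*\|^2\le(1+\tau)\|f-f^*\|^2+2\,\mathbb Eb+\mathbb EG(\widehat f). \tag{S1}
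$$

**Step 2: An exponential moment.** Put $T_i=|V_i|+U$ and $C_0=32e^U(A\vee e^U)$. Then $32\,\mathbb E_i(e^{T_i}\mid X_i)\le C_0$ and $C_0\ge8U$. For $f,g$ bounded by $U$,
$$
|q_i(f)-q_i(g)|\le2T_i\,|f(X_i)-g(X_i)|. \tag{S2}
$$
Fix $f\in\mathcal H$ and $0\le s\le1/C_0$, and abbreviate $q_i=q_i(f)$. Taking $g=f^*$ in (S2) shows that $s|q_i|\le T_i/2$. Since $T_i^2\le8e^{T_i/2}$, it also shows that $q_i^2e^{s|q_i|}\le32h(X_i)^2e^{T_i}$. The inequalities $\log u\le u-1$ and $e^u-1-u\le u^2e^{|u|}$ now give
$$
\log\mathbb E_ie^{s(\mathbb E_iq_i-q_i)}\le\mathbb E_i(e^{-sq_i}-1+sq_i)\le C_0s^2\|h\|^2 .
$$
Put $t=\tau N_\lambda/C_0$ and take $s=tw_i\le\tau/C_0$. The right side is then at most $t\tau w_i\|h\|^2$, which is deterministic. Integrate first over $\mathcal U$ given $\mathcal L$, and then over $\mathcal L$. At each stage the factors being integrated are independent. As $\sum_iw_i=1$, we obtain
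$$
\mathbb Ee^{tG(f)}\le1\qquad\text{for every }f\in\mathcal H .
$$

**Step 3: A finite cover.** Let $\mathcal H_0\subset\mathcal H$ be the set of centers of a smallest $1/N_\lambda$-cover, which we may assume finite. By Jensen's inequality,
$$
\mathbb E\max_{f\in\mathcal H_0}G(f)\le\frac1t\log\sum_{f\in\mathcal H_0}\mathbb Ee^{tG(f)}\le\frac{\log|\mathcal H_0|}{t}.
$$
By (S2), $G$ is Lipschitz in the supremum norm with constant $4U+2\sum_iw_i(T_i+\mathbb E_iT_i)$, whose expectation is at most $C$. Therefore
$$
\mathbb EG(\widehat f)\le\frac{C_0\log|\mathcal H_0|}{\tau N_\lambda}+\frac{C}{N_\lambda}.
$$
Insert this bound in (S1), divide by $1-2\tau\ge1/2$, and use $(1+\tau)/(1-2\tau)\le1+6\tau$. Taking the infimum over $f$ completes the proof. ∎

### S1.2 Network Approximation and Covering

We use Theorem 5 of Schmidt-Hieber (2020) in the following form.

> Given $d$, $\beta$ and $B'$, there are constants $k_0$ and $C$ with the following property. For integers $k\ge k_0$ and $p\ge1$, every $g\in C^\beta([0,1]^d,B')$ is within uniform distance $C(k2^{-p}+k^{-\beta/d})$ of an unclipped ReLU network with $8+(p+5)(1+\lceil\log_2(d\vee\beta)\rceil)$ hidden layers of width $6(d+\lceil\beta\rceil)k$ and at most $Ckp$ nonzero parameters, all in $[-1,1]$.

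**Lemma S1.** *For integers $2\le K_a\le n_a$, there is a network class $\mathcal H_a$ satisfying (3.1) such that, on $\Omega_a$,*
$$
\sup_{g\in C^{\beta_a}(\Omega_a,B_a)}\ \inf_{f\in\mathcal H_a}\|f-g\|_\infty\le CB_aK_a^{-\beta_a/d_a},\qquad
\log\mathcal N(\mathcal H_a,1/n_a)\le CK_a\log^3(2n_a).
$$

*Proof.* Omit the subscript $a$. Rescale $\Omega$ to the unit cube, which places $g/B$ in a Hölder ball of fixed radius. Apply the quoted theorem with $k=K\vee\lceil k_0\rceil$ and $p=\lceil(1+\beta/d)\log_2k\rceil$. Absorb the rescaling into the first layer and the factor $B$ into the last. This adds at most $W$ nonzero biases and gives (3.1). Clipping at $1\vee B$ cannot increase the error.

For the covering bound, put $D=(R\vee1)\{(W\vee d)+1\}$ and $C_1=1\vee\sup_{u\in\Omega}\|u\|_\infty$. The outputs of layer $l$ are bounded by $C_1D^l$. Round every parameter toward zero to a multiple of $\epsilon=(nLC_1D^L)^{-1}$. The rounded network remains in the class. The largest resulting change $e_l$ in an output of layer $l$ satisfies $e_0=0$ and $e_l\le De_{l-1}+\epsilon C_1D^l$, so $e_L\le1/n$.

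A rounded network is specified by $S$ pairs, each consisting of a position and a value. There are at most $LD^2$ positions and $1+2R/\epsilon$ values. Hence
$$
\log\mathcal N(\mathcal H,1/n)\le S\log\{LD^2(1+2R/\epsilon)\}\lesssim S(L\log D+\log n)\lesssim K\log^3(2n).\qquad∎
$$

### S1.3 Proofs of Theorem 2 and Proposition 3

Assumptions 1 and 2 give $\mathbb E(e^{|Y|}\mid Z)\le A:=2e^{B_{\rm in}+\sigma^2/2}$, and hence the same bound given $X$. Use the classes of Lemma S1 and put $U=1\vee B_{\rm in}\vee B_{\rm out}$. We apply Proposition 1 three times.

**Calibration.** Take weight one, covariate $Z$, class $\mathcal H_{\rm in}$ and $\tau=1/4$. The regression function is now $\mu^*$, so Lemma S1 gives $\mathbb E\|\widehat\mu-\mu^*\|^2\le C\mathcal E_{\rm in}$.

**Weighted regression.** Take weight $\lambda$, covariate $X$, class $\mathcal H_{\rm out}$ and $\tau=1/4$. This gives $\mathcal R_\lambda\le C\{\mathcal E_{\rm out}+(1-\lambda)^2\mathcal E_{\rm in}\}$, which is Theorem 2.

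**Validation.** Condition on $(\mathcal L,\mathcal U)$. Take weight one, the validation sample and the class of at most $|\Lambda|$ fitted candidates. Averaging over $(\mathcal L,\mathcal U)$ gives
$$
\mathcal R_{\widehat\lambda}\le(1+6\tau)\mathcal R_\lambda+Cv/\tau\qquad(\lambda\in\Lambda,\ 0<\tau\le1/4).
$$
The choice $\tau=\frac14\{v/(\mathcal R_\lambda+v)\}^{1/2}$ yields Proposition 3. ∎

## S2 Proofs of the Minimax Bounds

### S2.1 A Design for Both Hölder Classes

**Lemma S2.** *There is $c_0>0$ with the following property. For every integer $M\ge1$, there are points $z_j=(x_j,\tilde y_j)\in\Omega_{\rm in}$, $1\le j\le M$, with distinct $x_j$, such that for every $v\in\mathbb R^M$:*

1. *if $\|v\|_\infty\le c_0M^{-\beta_{\rm out}/d_{\rm out}}$, some $f\in C^{\beta_{\rm out}}(\Omega_{\rm out},B_{\rm out})$ has $f(x_j)=v_j$ for all $j$;*
2. *if $\|v\|_\infty\le c_0M^{-\beta_{\rm in}/d_{\rm in}}$, some $\mu\in C^{\beta_{\rm in}}(\Omega_{\rm in},B_{\rm in})$ has $\mu(z_j)=v_j$ for all $j$.*

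*Proof.* Put $h_a=\rho M^{-1/d_a}$ for a small constant $\rho\in(0,1]$. Choose the points one at a time. Once $z_j$ is chosen, discard every $z=(x,\tilde y)$ with
$$
\|x-x_j\|_\infty<h_{\rm out}\qquad\text{or}\qquad\|z-z_j\|_\infty<h_{\rm in}.
$$
This removes volume at most $\{(2\rho)^{d_x}\operatorname{length}(\widetilde{\mathcal Y})+(2\rho)^{d_x+1}\}/M$. For small $\rho$, that is less than $\operatorname{vol}(\Omega_{\rm in})/M$, so $M$ points can be chosen. The $x_j$ are $h_{\rm out}$-separated and the $z_j$ are $h_{\rm in}$-separated.

Fix $a$, and let $u_j$ denote $x_j$ or $z_j$ accordingly. Take a smooth $\psi$ that is supported in $(-1/2,1/2)^{d_a}$ and equals one on $[-1/4,1/4]^{d_a}$. The function
$$
g(u)=\sum_jv_j\,\psi\{(u-u_j)/h_a\}
$$
has summands with disjoint supports, and $g(u_j)=v_j$. Put $m=\lceil\beta_a\rceil-1$. Then $\|D^\nu g\|_\infty\le C\|v\|_\infty h_a^{-|\nu|}$ for $|\nu|\le m+1$. For $|\nu|=m$, it follows that
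$$
|D^\nu g(u)-D^\nu g(u')|\le C\|v\|_\infty h_a^{-m}\min\Big\{1,\frac{\|u-u'\|_2}{h_a}\Big\}\le C\|v\|_\infty h_a^{-\beta_a}\|u-u'\|_2^{\beta_a-m}.
$$
Since $h_a\le1$, we get $\|g\|_{C^{\beta_a}}\le C\|v\|_\infty M^{\beta_a/d_a}$. This is at most $B_a$ when $c_0$ is small. ∎

### S2.2 Estimating the Biases of Coins

For $\theta\in\{-1,1\}^M$ and $0<\delta\le1/2$, let $J$ be uniform on $\{1,\dots,M\}$, and let $\xi\in\{-1,1\}$ satisfy $\mathbb E_\theta(\xi\mid J=j)=\delta\theta_j$.

**Lemma S3.** *Suppose that one observes $n\ge1$ independent copies of $(J,\xi)$ and an independent random element $\omega$ whose law does not depend on $\theta$. If $4n\delta^2\le M$, then all estimators $\widehat v_1,\dots,\widehat v_M$ satisfy*
$$
2^{-M}\sum_\theta\frac1M\sum_{j=1}^M\mathbb E_\theta(\widehat v_j-\delta\theta_j)^2\ge\frac{\delta^2}{2}.
$$

*Proof.* By conditioning, we may treat $\omega$ as fixed. Fix $j$ and two sign vectors that differ only in coordinate $j$. Let $p_\pm$ be the probability mass functions of the sample when $\theta_j=\pm1$, and let $R_\pm$ be the corresponding mean squared errors of $\widehat v_j$. Summing over the finite sample space,
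$$
\alpha:=\sum\sqrt{p_+p_-}=\Big(\frac{M-1+\sqrt{1-\delta^2}}{M}\Big)^n\ge\Big(1-\frac{\delta^2}{M}\Big)^n .
$$
Thus $\alpha^2\ge1-2n\delta^2/M\ge1/2$. By Cauchy–Schwarz,
$$
2\delta\alpha=\sum\{(\widehat v_j+\delta)-(\widehat v_j-\delta)\}\sqrt{p_+p_-}\le\sqrt{R_-}+\sqrt{R_+}\le\sqrt{2(R_++R_-)} .
$$
Hence $(R_++R_-)/2\ge\delta^2\alpha^2\ge\delta^2/2$. Average over all such pairs and over $j$. ∎

### S2.3 Proof of Theorem 4

For an integer $n\ge1$ and $r\in\{r_{\rm out},r_*\}$, put
$$
M=\lceil n^{1-r}\rceil,\qquad\delta=\tfrac12n^{-r/2},
$$
so that $4n\delta^2\le M\le2n^{1-r}$. Take the points of Lemma S2.

The condition $r\ge r_a$ is equivalent to $(1-r)\beta_a/d_a\le r/2$. It therefore implies $\delta M^{\beta_a/d_a}\le2^{\beta_a/d_a}$. Fix a constant $0<\gamma\le c_0\min_a2^{-\beta_a/d_a}$. By Lemma S2,
$$
\text{if }r\ge r_a,\text{ the values }(\gamma\delta\theta_j)_{j\le M}\text{ have an interpolant in }C^{\beta_a}(\Omega_a,B_a). \tag{S3}
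$$
Write $\widetilde{\mathcal Y}=[y_0-s_0,y_0+s_0]$ and $\mu_0(x,\tilde y)=\gamma(\tilde y-y_0)/s_0$. Decrease $\gamma$, depending only on the class parameters, so that $\gamma\le\sigma$ and $\mu_0\in C^{\beta_{\rm in}}(\Omega_{\rm in},B_{\rm in})$.

Define two families of laws, indexed by $\theta$, by
$$
X=x_J,\qquad Y=\gamma\xi,\qquad
\widetilde Y=\begin{cases}\tilde y_J&\text{in family A, where }r=r_*,\\ y_0+s_0\xi&\text{in family B, where }r=r_{\rm out}.\end{cases}
$$
Both families lie in $\mathcal P$, for the following reasons.

- In both families, $\mathbb E(Y\mid X=x_j)=\gamma\delta\theta_j$ and $r\ge r_{\rm out}$. So (S3) supplies $f^*$.
- In family A, $\mathbb E(Y\mid Z=z_j)=\gamma\delta\theta_j$ and $r\ge r_{\rm in}$. So (S3) supplies $\mu^*$. In family B, $Y=\mu_0(Z)$, so we may take $\mu^*=\mu_0$.
- Hoeffding's (1963) lemma states that $|V|\le\gamma$ implies $\mathbb Ee^{t(V-\mathbb EV)}\le e^{\gamma^2t^2/2}$ for all $t$. Applied to $Y$ given $Z$, it yields Assumption 2.

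In either family, the loss of any estimator is
$$
\|\widehat f-f^*\|^2=\frac{\gamma^2}{M}\sum_{j=1}^M\{\widehat f(x_j)/\gamma-\delta\theta_j\}^2 .
$$
Whenever the data are a function of $n$ copies of $(J,\xi)$ and of an element $\omega$ as in Lemma S3, the worst-case risk is therefore at least
$$
\gamma^2\delta^2/2=\gamma^2n^{-r}/8 .
$$
Table 2 lists three such cases. There, $\mathcal U_X$ denotes the covariates in $\mathcal U$.

**Table 2.** Three applications of Lemma S3.

| Data | Family | Computed from the $n$ tosses | $\omega$ | $n$ | Lower bound |
|---|---|---|---|---|---|
| $\mathcal L,\mathcal U$ | A | $\mathcal L$ | $\mathcal U$ | $N_\ell$ | $\gamma^2N_\ell^{-r_*}/8$ |
| $\mathcal L,\mathcal U$ | B | $\mathcal L,\mathcal U$ | constant | $N$ | $\gamma^2N^{-r_{\rm out}}/8$ |
| $\mathcal L,\mathcal U_X$ | B | $\mathcal L$ | $\mathcal U_X$ | $N_\ell$ | $\gamma^2N_\ell^{-r_{\rm out}}/8$ |

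In the first and third rows, $\omega$ is a function of further independent copies of $J$ alone, so its law does not depend on $\theta$. Averaging the first two bounds gives the claim for $\mathfrak M$, with $c=\gamma^2/16$. The third row gives the claim for Aug. The other three baselines observe functions of the data of Aug, so their minimax risks are at least as large. ∎

**Remark S1** (Continuous covariates). The atoms of $P_X$ are only a convenience. Take $\rho$ below the shortest side of $\mathcal X$, and draw $X$ uniformly from the cell $\{x\in\mathcal X:\|x-x_J\|_\infty\le h_{\rm out}/4\}$, independently of $\xi$ given $J$. The cells are disjoint and have volume at least $(\rho/4)^{d_x}/M$, so $X$ has a density bounded by a constant. Since $\psi$ is flat near zero and $h_{\rm out}\le h_{\rm in}$, the same functions remain versions of $f^*$ and $\mu^*$. Include the extra randomness in $\omega$, and replace $\widehat f(x_j)$ by the average of $\widehat f$ over cell $j$. Jensen's inequality then gives the same lower bounds.

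### S2.4 Proofs of Theorem 5 and Corollary 4.1

Under the hypotheses of Theorem 5, $N_\lambda\asymp N_u\asymp N_\ell^\kappa$. Corollary 3.1 and Theorem 4 give
$$
\frac{\sup_{P\in\mathcal P}\mathcal R_\lambda}{\mathfrak M_\iota(N_\ell,N_u)}\lesssim N_\ell^{r_{\rm out}}\sup_{P\in\mathcal P}\mathcal R_\lambda\lesssim\big\{N_\ell^{-(r_{\rm in}-r_{\rm out})}+N_\ell^{-(\kappa-1)r_{\rm out}}\big\}\log^3(2N_\ell)\longrightarrow0 .
$$
This proves Theorem 5.

Under the hypotheses of Corollary 4.1, Proposition 3 gives $\mathcal R_{\widehat\lambda}=O(\mathcal R_\lambda+N_\ell^{-1})$ uniformly over $\mathcal P$. This is $o(N_\ell^{-r_{\rm out}})$, by the last display and because $r_{\rm out}<1$. By Theorem 4, the denominator in the corollary is at least $c(N_\ell+N_{\ell,\rm val})^{-r_{\rm out}}$, which has order $N_\ell^{-r_{\rm out}}$. ∎
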